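# Sharp Limits on Finite-Nudge Learning in Thermal Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-nudge Equilibrium Propagation (EP) has been observed to have a better signal-to-noise ratio than its infinitesimal limit. We show that this advantage can be exponential in the dimension, and we determine how far it extends at a given ratio $b=\beta/T$ of nudge to temperature. For a cosine neuron with $d$ relevant Boolean inputs, we find the sample complexity of learning from noisy equilibrium statistics, including the leading constant in the exponent. The lower bound covers every architecture with a bounded output and any number of phases. It is attained by one step of the ordinary two-phase rule on a single spin. At a badly approximable frequency, polynomially many examples suffice exactly when $b=\Omega(\sqrt d/\log^{3/2}d)$. Exact gradients of the same supervised loss, read through the same noise, require $\exp(\Omega(d^{1/3}\log^{2/3}d))$ examples. We also prove that on every task a single spin carries nearly as much signal as any thermal network.

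## 1. Introduction

Equilibrium Propagation trains an energy-based network by comparing a free equilibrium with one nudged toward the label (Scellier and Bengio, 2017). As the nudge $\beta$ vanishes, the rescaled contrast becomes the gradient of the supervised loss. At finite $\beta$ the two differ. Symmetric nudges reduce the difference (Laborieux et al., 2021), and complex nudges remove it (Laborieux and Zenke, 2022).

Litman (2025) argues for keeping the nudge finite. For Gibbs ensembles, that paper identifies the two-phase update with the gradient of a free-energy difference. It also reports that strong nudges improve the signal-to-noise ratio by an order of magnitude, and that they train about as well as backpropagation. De (2026) balances the bias of a symmetric nudge against its thermal variance. Zhang (2026) reads the finite-nudge rule as maximum likelihood through a noisy channel, and shows that $\beta/T$ decides which outcomes of a teacher distribution survive training. These works analyze particular rules. They leave open whether a finite nudge can make a hard regression problem easy, and how much a better network or protocol could gain at the same $\beta/T$.

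Learning theory suggests a mechanism. The gradient of the squared loss is affine in the label, and such gradients say little about periodic targets (Shalev-Shwartz et al., 2017; Shamir, 2018). Song et al. (2017) prove related hardness for queries that are Lipschitz in the label. On the other hand, nonlinear functions of the label can reveal far more than the label itself (Chen and Meka, 2020; Damian et al., 2024; Lee et al., 2024). We borrow this idea. The closest quantitative results are those of Joshi et al. (2024), who characterize the gradient-query complexity of juntas up to constants depending on the loss, and Tsiolis et al. (2025), who find learning-rate transitions for polynomial updates of bounded degree. In our setting the relevant degree in the label grows with the dimension, and the problem is to find the exact cost of that degree over all Gibbs ensembles.

We show that the cost of degree $k$ is $e^{-\gamma k}$, where $\gamma$ is set by the complex zeros of the nudged partition function. For the target $y=\cos(\omega(1+\langle w,x\rangle))$, where $w$ has $d$ nonzero entries, put

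$$
\gamma=\operatorname{arsinh}\frac{\pi}{2b},\qquad L=\min_{k\ge1}\bigl\{\gamma k-d\log|\cos k\omega|\bigr\}.
$$

Our main result is that the optimal number $n^*$ of examples, over all thermal learners with $|\beta|/T\le b$, satisfies

$$
2L-7L^{2/3}-3\log d\;\le\;\log n^*\;\le\;2L+O(\log d). \tag{1}
$$

For $\omega=\pi\sqrt2$ we obtain the following picture.

| Training signal | Examples needed |
|---|---|
| Exact supervised gradient (backpropagation, infinitesimal EP) | $\exp\Omega(d^{1/3}\log^{2/3}d)$ |
| $\beta/T=d^{\kappa}$ with $0\le\kappa<1/2$ | $\exp\Theta(d^{(1-2\kappa)/3})$ |
| $\beta/T=\Omega(\sqrt d/\log^{3/2}d)$ | $d^{O(1)}$ |

On this task, efficient learning therefore depends on the part of the update that bias correction removes.

Section 2 defines the model. Section 3 reduces every thermal network to a superposition of spins. Sections 4 and 5 prove the two halves of (1), and Section 6 treats exact supervised gradients.

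## 2. The Thermal Model of Learning

### 2.1 From Gibbs Distributions to Readouts

**Definition 2.1 (Thermal Network).** A thermal network consists of a measure space of states $s$, an energy $E(x,s)$, a temperature $T>0$, and an output $o(s)\in[-1,1]$. For a label $y\in[-1,1]$, the loss is $\ell=\frac12(o-y)^2$ and the nudged distribution is

$$
\rho_\beta(s\mid x,y)\propto\exp\bigl(-(E+\beta\ell)/T\bigr).
$$

If $E$ depends on parameters $\theta$, the two-phase rule descends along $\mathbb E_{\rho_\beta}[\nabla_\theta E]-\mathbb E_{\rho_0}[\nabla_\theta E]$. We allow more general measurements.

**Definition 2.2 (Readout of Strength $b$).** A readout is a finite list of phases. Phase $r$ has its own network, a real nudge with $|\beta_r|\le bT_r$, and an observable $\varphi_r(x,s)\in\mathbb R^p$. The observables are normalized by $\sum_r\sup\|\varphi_r\|\le1$, in the Euclidean norm. Given $(x,y)$, the states $s_r$ are drawn independently from their nudged distributions, and the readout has value

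$$
V=\sum_r\varphi_r(x,s_r).
$$

Any summand may be replaced by its exact Gibbs mean.

**Definition 2.3 (Thermal Learner).** At step $t$, the learner chooses a readout of strength $b$, using its earlier observations and its own randomness. A fresh example is drawn, and the learner observes only $U_t=V_t+\xi_t$, with independent noise $\xi_t\sim N(0,I_p)$. After $n$ steps it outputs a predictor $F$ with values in $[-1,1]$.

Network size, the dimension $p$, the number of phases, and computation are all unrestricted. Averaging $m$ observations of one readout gives a minibatch update with added noise $N(0,I_p/m)$, which has the usual $m^{-1/2}$ scale of sampling error. The model thus contains noisy stochastic gradient training by one-sided, symmetric, and multi-phase EP with bounded or clipped local statistics. It also contains the exactly evaluated covariance integral of Litman (2025), which equals the two-phase contrast. The noise prevents the learner from copying whole inputs into its parameters, and it plays the same role in Abbe and Sandon (2020).

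### 2.2 The Cosine Neuron and Its Exponent

**Definition 2.4 (Task).** The input $x$ is uniform on $\{\pm1\}^{2d}$. The unknown $w\in\{0,\pm1\}^{2d}$ has exactly $d$ nonzero entries, and

$$
y=f_w(x)=\cos\bigl(\omega(1+\langle w,x\rangle)\bigr).
$$

A learner *succeeds* if, for every $w$, it achieves $\mathbb E_x(F-f_w)^2\le1/4$ with probability at least $2/3$. Let $n^*=n^*(d,b)$ be the least $n$ for which some thermal learner succeeds.

Throughout, we write

$$
a=\frac{\pi}{2b}=\sinh\gamma,\qquad L(g)=\min_{k\ge1}\{gk-d\log|\cos k\omega|\},\qquad L=L(\gamma).
$$

Let $P_k$ be the Chebyshev polynomials, so that $P_k(\cos t)=\cos kt$. Then $P_k(f_w)$ is the same neuron at frequency $k\omega$. It is easy to detect when $k\omega$ is close to a multiple of $\pi$, and the exponent $L$ balances this gain against the cost of degree $k$.

### 2.3 Regularity Conditions

**Networks.** All functions are measurable, and all free partition functions are finite and positive.

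**Frequency.** The frequency $\omega$ is fixed and known. For some $c_0>0$ and $\nu\ge1$, it satisfies

$$
|\sin k\omega|\ge c_0k^{-\nu}\qquad(k\ge1). \tag{2}
$$

Almost every $\omega$ satisfies (2) with $\nu=2$. The frequency $\pi\sqrt2$ satisfies it with $\nu=1$, the badly approximable case. Condition (2) makes $\omega/\pi$ irrational.

**Range.** We assume $b\ge1/d$, and that $d$ is sufficiently large in terms of $\omega,c_0,\nu$. All constants depend only on these three numbers. In particular, they are uniform in $b$.

The following facts are proved in Appendix B.

**Lemma 2.5 (Arithmetic of the Exponent).** *The function $L(g)$ is continuous, increasing and unbounded on $(0,\infty)$. Moreover:*

1. *$L(g)\le4g+11(dg^2)^{1/3}$.*
2. *If $\nu=1$, then $L(g)\ge(c_0^2dg^2)^{1/3}$.*
3. *At most $40$ positive integers $k$ satisfy $gk-d\log|\cos k\omega|\le4L(g)$.*

Since $\gamma=O(\log d)$, part 1 gives $L=o(d)$.

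## 3. Analytic Structure of the Nudged Phase

The label acts on the output as an external field. Following Yang and Lee (1952), we let this field be complex.

**Lemma 3.1 (Zero-Free Strip).** *If $|\beta|\le bT$, then $y\mapsto\rho_\beta(\cdot\mid x,y)$ extends to a holomorphic $L^1$-valued function on $|\operatorname{Im}z|<a$. For $0<\eta<1$ and $|\operatorname{Im}z|\le(1-\eta)a$,*

$$
\int|\rho_\beta(s\mid x,z)|\,ds\le1/\eta .
$$

*Proof.* Put $\lambda=\beta/T$. After cancelling a factor independent of $s$,

$$
\rho_\beta(s\mid x,z)=\frac{\rho_0(s\mid x)\,e^{\lambda(zo-o^2/2)}}{Z(z)},
$$

where $Z(z)$ is the integral of the numerator. Both are entire in $z$, because $o$ is bounded. For $z=u+\mathrm it$, the numerator has $L^1$ norm $Z(u)$. If $|t|\le(1-\eta)a$, its argument $\lambda to$ has absolute value at most $(1-\eta)\pi/2$. Hence $\operatorname{Re}Z(z)\ge\sin(\eta\pi/2)Z(u)\ge\eta Z(u)$. ∎

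A spin $o\in\{\pm1\}$ with energy $-Tho$ and nudge $\beta=bT$ has mean $\tanh(h+by)$. Its nearest poles lie exactly on the boundary of the strip, so it can serve as a Cauchy kernel.

**Lemma 3.2 (Spin Representation).** *Let $R$ be holomorphic near the closed strip $|\operatorname{Im}z|\le a$ and bounded on it. For real $y$,*

$$
R(y)-R(0)=\frac{b}{2\pi\mathrm i}\int_{\mathbb R}\bigl[R(u+\mathrm ia)-R(u-\mathrm ia)\bigr]\bigl[\tanh b(y-u)+\tanh bu\bigr]\,du .
$$

*Proof.* Assume $y\ne0$. The kernel $b[\coth b(z-y)-\coth bz]$ decays exponentially as $|\operatorname{Re}z|\to\infty$. Its only poles in the strip are $y$ and $0$, with residues $1$ and $-1$. At $z=u\pm\mathrm ia$ it equals $-b[\tanh b(y-u)+\tanh bu]$. Multiply by $R$ and apply the residue theorem. ∎

This has a consequence for arbitrary tasks. Let $\mathcal D_w$ be a randomly chosen distribution of examples $(x,y)$, with $|y|\le1$, whose input marginal does not depend on $w$. As in Shalev-Shwartz et al. (2017), we measure what a statistic $q(x,y)$ reveals about the task by

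$$
\operatorname{sig}(q)=\bigl(\operatorname{Var}_w\,\mathbb E_{\mathcal D_w}[q]\bigr)^{1/2}.
$$

**Theorem 3.3 (Universality of One Spin).** *Let $S$ be the supremum of $\operatorname{sig}(f(x)\tanh(h+by))$ over $h\in\mathbb R$ and $|f|\le1$. Let $0<\eta<1$, and let $q=\mathbb E[V\mid x,y]$ for a scalar readout of strength $(1-\eta)b$. Then*

$$
\operatorname{sig}(q)\le\frac{2b+1+\log(2/S)}{\pi\eta}\,S,
$$

*where the right side is read as $0$ if $S=0$.*

*Proof.* By Lemma 3.1, $q(x,\cdot)$ is holomorphic near $|\operatorname{Im}z|\le a$ and bounded there by $1/\eta$. It is real on the real axis, so Lemma 3.2 gives

$$
q(x,y)-q(x,0)=\frac b\pi\int\operatorname{Im}q(x,u+\mathrm ia)\,\bigl[\tanh b(y-u)+\tanh bu\bigr]\,du .
$$

The seminorm $\operatorname{sig}$ vanishes on functions of $x$ alone and is at most the supremum norm. The integrand therefore has signal at most $S/\eta$. For $|u|\ge1$, its signal is also at most $2e^{-2b(|u|-1)}/\eta$. Apply Minkowski's inequality, using the first bound for $|u|\le1+\log(2/S)/(2b)$ and the second elsewhere. ∎

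**Remark 3.4 (Connection to the Two-Phase Rule).** Up to a function of $x$ and the factor $T$, the statistic $f(x)\tanh(h+by)$ is the two-phase update of the energy $-To(h+\theta f(x))$ at $\theta=0$. Hidden units can supply a useful input feature $f$. Theorem 3.3 bounds whatever further signal their response to the nudge can add.

## 4. A Lower Bound for Every Thermal Network

We return to the cosine neuron, with $w$ uniformly random. Put $\mu_k=\max\{|\cos k\omega|,2^{-1/2}\}$.

**Lemma 4.1 (Correlation at Degree $k$).** *If $H(x)$ takes values in the unit ball of a Hilbert space, then*

$$
\mathbb E_w\bigl\|\mathbb E_x[H(x)P_k(f_w(x))]\bigr\|^2\le\mu_k^{2d}.
$$

*Proof.* Put $\alpha=k\omega$, and write $x^I=\prod_{i\in I}x_i$. Expanding $e^{\mathrm i\alpha\langle w,x\rangle}=\prod_{i:\,w_i\ne0}(\cos\alpha+\mathrm iw_ix_i\sin\alpha)$ gives

$$
P_k(f_w(x))=\sum_{|I|\le d}c_{k,|I|}\,w^Ix^I,\qquad c_{k,j}=\operatorname{Re}(\mathrm i^je^{\mathrm i\alpha})\cos^{d-j}\!\alpha\,\sin^j\!\alpha. \tag{3}
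$$

The variables $w^I$ are orthogonal, and $\mathbb E(w^I)^2=\Pr(I\subseteq\operatorname{supp}w)\le2^{-|I|}$. With $\widehat H(I)=\mathbb E[H(x)x^I]$, the quantity in the lemma is thus at most

$$
\sum_{|I|\le d}(\cos^2\alpha)^{d-|I|}\bigl(\tfrac12\sin^2\alpha\bigr)^{|I|}\,\|\widehat H(I)\|^2 .
$$

By Parseval's identity, this is at most $\mu_k^{2d}$. ∎

A learner can use the whole distribution of a readout, so we must control all its moments. Define

$$
\Psi(v)=\bigl(\sqrt{3^j/j!}\;v^{\otimes j}\bigr)_{j\ge0},
$$

an element of the Hilbert direct sum of the tensor powers of $\mathbb C^p$. The next lemma is proved in Appendix A.

**Lemma 4.2 (Divergence from Moments).** *For random vectors $V,V'$ in the unit ball of $\mathbb R^p$ and independent standard Gaussian noise $\xi$,*

$$
\mathrm{KL}(V+\xi\,\|\,V'+\xi)\le5\,\|\mathbb E\Psi(V)-\mathbb E\Psi(V')\|^2 .
$$

Let $\mathcal E_g=\{\cos t:|\operatorname{Im}t|<g\}$. On this open ellipse, $|\operatorname{Im}z|\le\sinh g$ and $|z|\le\cosh g$.

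**Proposition 4.3 (Learning from Analytic Readouts).** *Consider the protocol of Definition 2.3 with any class of random readouts $V$, defined for all $x$ and all $y\in[-1,1]$, with $\|V\|\le1$. Suppose that for every readout and every $x$, the function $G(x,y)=\mathbb E[\Psi(V)\mid x,y]$ extends holomorphically in $y$ to $\mathcal E_g$, with norm at most $K$. Then success requires*

$$
n\ge\frac1{40K^2\Sigma(g)^2},\qquad\text{where}\quad\Sigma(g)=\sum_{k\ge1}e^{-gk}\mu_k^d .
$$

*Proof.* As in Abbe and Sandon (2020), we compare training with a run on meaningless labels. In this null run, $y=\cos t$ with $t$ uniform on $[0,2\pi]$ and independent of $x$. Then $\mathbb EP_k(y)=0$ for all $k\ge1$. Let $\mathbb P_0$ and $\mathbb P_w$ be the laws of the learner's randomness and observations in the null run and under $w$.

Fix a readout. Bernstein's coefficient bound (Appendix A) gives

$$
G(x,y)=\sum_{k\ge0}G_k(x)P_k(y),\qquad\|G_k(x)\|\le2Ke^{-gk}.
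$$

The values of $\mathbb E\Psi(V)$ in the two runs differ by $\sum_{k\ge1}\mathbb E_x[G_k(x)P_k(f_w(x))]$. By Lemma 4.1 and Minkowski's inequality, the root mean square over $w$ of the norm of this difference is at most $2K\Sigma(g)$. By Lemma 4.2, the divergence of one null observation from one true observation is at most $20K^2\Sigma(g)^2$ on average over $w$.

The chain rule for $\mathrm{KL}(\mathbb P_0\|\mathbb P_w)$ averages these divergences over null histories, whose law does not involve $w$. Hence

$$
\mathbb E_w\,\mathrm{KL}(\mathbb P_0\|\mathbb P_w)\le20nK^2\Sigma(g)^2. \tag{4}
$$

For large $d$, we have $\mathbb E_xf_w^2=\frac12(1+\cos^{d+1}2\omega)\ge0.45$. An error of at most $1/4$ therefore forces $\mathbb E_x[Ff_w]\ge1/10$. In the null run $F$ is independent of $w$. By Lemma 4.1 with $k=1$ and Markov's inequality, this event then has probability at most $100\mu_1^{2d}\le1/6$.

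Success consequently implies $\mathbb E_w\mathrm{TV}(\mathbb P_0,\mathbb P_w)\ge1/2$. By the inequalities of Pinsker and Jensen, the left side of (4) is at least $1/2$. ∎

To estimate $\Sigma$, suppose that $L(g)\le\frac d2\log2$. Then $e^{-gk}\mu_k^d\le e^{-L(g)}$ for all $k\ge1$. For $0<\eta\le1/2$, it follows that

$$
\Sigma((1-\eta)g)\le\sum_{k\ge1}e^{-\eta gk}\bigl(e^{-gk}\mu_k^d\bigr)^{1-2\eta}\le\frac{e^{-(1-2\eta)L(g)}}{\eta g}. \tag{5}
$$

**Theorem 4.4 (Lower Bound).** $\log n^*\ge2L-7L^{2/3}-3\log d$.

*Proof.* The null-run estimate above shows that $n^*\ge1$, which settles the case $L<8$. Assume $L\ge8$. Then $\gamma\ge1/d$ by Lemma 2.5. Put $\eta=L^{-1/3}\le1/2$.

Take any readout of strength $b$, and expand $\mathbb E[V^{\otimes j}\mid x,y]$ over tuples of phases $(r_1,\dots,r_j)$. Each term is the integral of a tensor of norm at most $\prod_i\sup\|\varphi_{r_i}\|$ against a product of at most $j$ Gibbs densities. Here each occurrence of an exact mean contributes its own density. By Lemma 3.1 and the normalization of the observables, the moment extends holomorphically to $|\operatorname{Im}z|\le(1-\eta)a$, with norm at most $\eta^{-j}$.

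The series defining $G$ thus converges uniformly on that strip, and $\|G\|^2\le e^{3/\eta^2}$. The strip contains $\mathcal E_{(1-\eta)\gamma}$, because $\sinh((1-\eta)\gamma)\le(1-\eta)\sinh\gamma$. Proposition 4.3 and (5) now give

$$
n^*\ge\frac{\eta^2\gamma^2}{40}\exp\Bigl(2(1-2\eta)L-\frac3{\eta^2}\Bigr)=\frac{\eta^2\gamma^2}{40}\,e^{2L-7L^{2/3}} .
$$

Since $L\le d$ and $\gamma\ge1/d$, the prefactor is at least $d^{-3}$ for large $d$. ∎

## 5. A Matching Construction with One Spin

Consider the network with a single state variable $o\in\{\pm1\}$ and energy

$$
E(\theta,x,o)=-T\,o\,(h+\langle\theta,x\rangle). \tag{6}
$$

Start at $\theta=0$ and nudge with $\beta=bT$. The sampled two-phase descent direction is $Tx(o_\beta-o_0)$, where $o_\beta$ and $o_0$ are the nudged and free states.

For a function $R$ of the label and any $i\in\operatorname{supp}w$, put $\mathcal L(R)=\mathbb E_x[w_ix_iR(f_w(x))]$. By symmetry, this depends on neither $w$ nor $i$, and

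$$
\mathbb E[x(o_\beta-o_0)]=\sigma(h)\,w,\qquad\text{where}\quad\sigma(h)=\mathcal L\bigl(\tanh(h+b\,\cdot)\bigr). \tag{7}
$$

The functional $\mathcal L$ vanishes on constants. By (3),

$$
m_k:=\mathcal L(P_k)=-\sin^2(k\omega)\cos^{d-1}(k\omega).
$$

The mean update is therefore parallel to $w$. The difficulty is that different degrees can cancel in $\sigma(h)$. We show that they cannot do so for every bias.

**Lemma 5.1 (No Uniform Cancellation).** *There is a constant $C$ such that $\sigma^*:=\sup_h|\sigma(h)|\ge d^{-C}e^{-L}$.*

*Proof.* **Step 1: a series bounded by $\sigma^*$.** Define $D(g)=\sum_{k\ge1}(-\mathrm i)^km_ke^{-gk}$. We claim that

$$
|D(g)|\le d\,\sigma^*\qquad\text{for all }g\ge\gamma+1/d. \tag{8}
$$

The Chebyshev generating function gives, for $y\in[-1,1]$,

$$
R(y):=\frac{\mathrm i\cosh g}{\mathrm i\sinh g-y}=1+2\sum_{k\ge1}(-\mathrm i)^ke^{-gk}P_k(y).
$$

Hence $\mathcal L(R)=2D(g)$. The pole of $R$ lies outside the strip $|\operatorname{Im}z|\le a$, at distance

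$$
\Delta=\sinh g-a\ge\sinh g-\sinh(g-1/d)\ge d^{-1}e^{-1/d}\cosh g .
$$

Also $|R(u+\mathrm ia)-R(u-\mathrm ia)|\le2a\cosh g/(u^2+\Delta^2)$. Applying $\mathcal L$ to Lemma 3.2 yields

$$
2|D(g)|\le\frac{b\,\sigma^*}{2\pi}\int\frac{2a\cosh g}{u^2+\Delta^2}\,du=\frac{\pi\cosh g}{2\Delta}\,\sigma^*\le\frac\pi2\,e^{1/d}\,d\,\sigma^*.
$$

This proves (8).

**Step 2: the choice of $g$.** For $g\ge1/d$, Lemma 2.5 gives

$$
4L(g)/g\le16+44d^{2/3}\le d. \tag{9}
$$

It follows that $L(\gamma+1/d)\le L+1$. Indeed, if $\gamma\ge1/d$, then a minimizing $k$ for $L(\gamma)$ is at most $d$ by (9). Otherwise $L(\gamma+1/d)\le L(2/d)\le1$.

Put $M=2\nu+41$. Let $g$ be the least number that is at least $\gamma+1/d$ and has $L(g)\ge M\log d$. By continuity, $L_1:=L(g)$ satisfies

$$
M\log d\le L_1\le L+1+M\log d. \tag{10}
$$

**Step 3: isolating one degree.** We use an annihilating polynomial, as in Turán's power-sum method (Turán, 1984). Let

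$$
\mathcal K=\{k\ge1:\ gk-d\log|\cos k\omega|\le4L_1\},
$$

and let $k_*\in\mathcal K$ attain $L_1$. By Lemma 2.5 and (9), the set $\mathcal K$ has at most $40$ elements, each at most $d$. Define

$$
Q(t)=\prod_{k\in\mathcal K\setminus\{k_*\}}(t-e^{-k/d})=\sum_jq_jt^j .
$$

Then $\sum_j|q_j|\le2^{39}$, $|Q|\le1$ on $[0,1]$, and $|Q(e^{-k_*/d})|\ge(ed)^{-39}$. Moreover,

$$
\sum_jq_jD(g+j/d)=\sum_{k\ge1}(-\mathrm i)^km_ke^{-gk}\,Q(e^{-k/d}). \tag{11}
$$

By (8), the left side has modulus at most $2^{39}d\sigma^*$.

On the right, the terms with $k\in\mathcal K\setminus\{k_*\}$ vanish. By (2), the term $k_*$ has modulus at least $c_0^2d^{-2\nu}(ed)^{-39}e^{-L_1}$. For $k\notin\mathcal K$,

$$
|m_k|e^{-gk}\le e^{-gk/2}\bigl(e^{-gk}|\cos k\omega|^d\bigr)^{1/2}\le e^{-gk/2}e^{-2L_1}.
$$

These terms sum to at most $2de^{-2L_1}\le2d^{-2\nu-40}e^{-L_1}$. For large $d$, this is less than half the lower bound on the term $k_*$. Thus

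$$
2^{39}d\,\sigma^*\ge\tfrac12c_0^2\,d^{-2\nu}(ed)^{-39}e^{-L_1},
$$

and (10) completes the proof. ∎

**Theorem 5.2 (One Two-Phase Step Suffices).** *There are a bias $h$, a step size, and a sign $\epsilon$, all independent of $w$, with the following property. Apply one noisy two-phase step to (6) at $\theta=0$, using a batch of at most $d^{O(1)}e^{2L}$ examples and one thermal sample per phase and example. With probability at least $2/3$, rounding the new weights to the nearest integers gives $\epsilon w$. In particular,*

$$
\log n^*\le2L+O(\log d).
$$

*Proof.* Choose $h$ with $|\sigma(h)|\ge\sigma^*/2$, and write $\sigma=\sigma(h)$ and $\epsilon=\operatorname{sign}\sigma$. The vector $V=x(o_\beta-o_0)/(2\sqrt{2d})$ is a readout of strength $b$. Take the step

$$
\theta=\frac{2\sqrt{2d}}{|\sigma|}\cdot\frac1n\sum_{t=1}^nU_t .
$$

By (7), $\mathbb E\theta=\epsilon w$. Each centered coordinate of $U_t$ is sub-Gaussian with variance proxy at most $2$. A union bound gives

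$$
\Pr\bigl(\|\theta-\epsilon w\|_\infty\ge\tfrac12\bigr)\le4d\exp\Bigl(-\frac{n\sigma^2}{128\,d}\Bigr).
$$

This is at most $1/3$ once $n\ge128\,d\log(12d)/\sigma^2$. Lemma 5.1 bounds the required batch size. Having recovered $w$, the learner outputs $f_w$. ∎

Theorems 4.4 and 5.2 together prove (1).

**Remark 5.3 (Prediction by the Free Phase).** The trained spin can also serve as the predictor. Suppose that $d$ is odd, so that $\langle w,x\rangle$ is always odd. Replace $h+\langle\theta,x\rangle$ in (6) by $\chi(\langle\theta,x\rangle)$, where $\chi$ is smooth, $\chi(0)=h$ and $\chi'(0)=\epsilon$. Choose $\tanh\chi(u)$ as close as desired to $\cos(\omega(1+u))$ at the odd integers $|u|\le d$. The same step now rounds to $\theta=w$, and the free mean output approximates the label uniformly.

## 6. Connection to Backpropagation and Infinitesimal EP

The supervised gradient on one example is

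$$
\nabla_\theta\mathbb E_{\rho_0}[\ell]=\tfrac12\nabla_\theta\mathbb E_{\rho_0}[o^2]-y\,\nabla_\theta\mathbb E_{\rho_0}[o].
$$

For a deterministic network it is $(o_\theta-y)\nabla_\theta o_\theta$. Both are affine in $y$.

Call $V=v_0(x)+yv_1(x)$ an *affine readout* if $\|V\|\le1$ for all $x$ and all $|y|\le1$. This grants infinitesimal EP its exact limit at full amplitude, with no loss of signal from the smallness of $\beta$.

**Theorem 6.1 (Separation from Exact Gradients).**

1. *Every scalar affine readout has signal at most $\mu_1^d=e^{-\Omega(d)}$. For $b\ge\sqrt d$ and a suitable bias, each coordinate of the two-phase readout of (6) has signal at least $d^{-O(1)}$.*
2. *If $\nu=1$, every successful learner using affine readouts needs $\exp(\Omega(d^{1/3}\log^{2/3}d))$ examples.*

*Proof.* The parallelogram law at $y=\pm1$ gives $\|v_0\|^2+\|v_1\|^2\le1$. The first bound in part 1 is then Lemma 4.1 with $k=1$. If $b\ge\sqrt d$, then $L=O(1)$ by Lemma 2.5. The second bound follows from (7), Lemma 5.1, and $\operatorname{Var}(w_i)=1/2$.

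For part 2, the function $G(x,z)=\Psi(v_0+zv_1)$ is entire, and $\|G\|^2\le\exp(3+3|z|^2)$. Put $g=\frac16\log d$. On $\mathcal E_{3g/4}$ we have $|z|^2\le\cosh^2g\le d^{1/3}$. Proposition 4.3 and (5), with $\eta=1/4$, give

$$
n\ge\frac{g^2}{640}\exp\bigl(L(g)-3-3d^{1/3}\bigr).
$$

By Lemma 2.5, $L(g)=\Omega(d^{1/3}\log^{2/3}d)$. ∎

**Corollary 6.2 (The Threshold Nudge).** *Let $\nu=1$. Then $n^*$ is polynomially bounded in $d$ if and only if $b=\Omega(\sqrt d/\log^{3/2}d)$. If $b=o(\sqrt d/\log^{3/2}d)$, then*

$$
\log n^*=(2+o(1))L=\Theta\Bigl(d^{1/3}\operatorname{arsinh}^{2/3}\frac{\pi}{2b}\Bigr).
$$

*Proof.* Since $\gamma\le d$, Lemma 2.5 gives $L=\Theta((d\gamma^2)^{1/3})$. By (1), $n^*$ is polynomially bounded exactly when $L=O(\log d)$. This is equivalent to $\gamma=O(\log^{3/2}d/\sqrt d)$, and hence to the stated condition on $b$. In the second regime $L/\log d\to\infty$, so the error terms in (1) are $o(L)$. ∎

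**Remark 6.3 (Mechanism of Learning).** Already at $\beta=T$, the two-phase rule needs only $\exp(O(d^{1/3}))$ examples. When $\nu=1$, this is superpolynomially fewer than exact supervised gradients need. The nudged equilibrium evaluates a nonlinear function of the label, although the energy contains only the squared loss. Backpropagation could imitate this by changing its loss, for instance to the free-energy contrast itself. Theorem 6.1 compares methods that are given the same loss $\ell$.

## 7. Conclusion

The signal advantage of finite nudging can be exponential, and it can decide whether a task is learnable from polynomially many examples. Its extent is fixed by the zero-free strip of half-width $\pi T/(2\beta)$, whose boundary a single spin reaches. For the cosine neuron, no choice of architecture, phases or adaptive schedule improves the leading exponent achieved by that spin.

The lower bound assumes equilibrium sampling, a bounded scalar output, fresh examples and noisy readouts. The construction tunes its bias and step size to the known frequency, and we have not optimized its polynomial factor. Whether states out of equilibrium can do better at the same $\beta/T$ remains open.

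## References

- Abbe, E. and Sandon, C. (2020). Poly-time universality and limitations of deep learning. arXiv:2001.02992.
- Chen, S. and Meka, R. (2020). Learning polynomials in few relevant dimensions. *COLT*.
- Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. *COLT*.
- De, A. (2026). Symmetric equilibrium propagation for thermodynamic diffusion training. arXiv:2604.23806.
- Joshi, N., Misiakiewicz, T. and Srebro, N. (2024). On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622.
- Laborieux, A., Ernoult, M., Scellier, B., Bengio, Y., Grollier, J. and Querlioz, D. (2021). Scaling equilibrium propagation to deep ConvNets by drastically reducing its gradient estimator bias. *Frontiers in Neuroscience* 15.
- Laborieux, A. and Zenke, F. (2022). Holomorphic equilibrium propagation computes exact gradients through finite size oscillations. *NeurIPS*.
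- Lee, J. D., Oko, K., Suzuki, T. and Wu, D. (2024). Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. *NeurIPS*.
- Litman, E. (2025). Finite-nudge equilibrium propagation in thermal ensembles. arXiv:2511.22024.
- Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis* 12.
- Scellier, B. and Bengio, Y. (2017). Equilibrium propagation: bridging the gap between energy-based models and backpropagation. *Frontiers in Computational Neuroscience* 11.
- Shalev-Shwartz, S., Shamir, O. and Shammah, S. (2017). Failures of gradient-based deep learning. *ICML*.
- Shamir, O. (2018). Distribution-specific hardness of learning neural networks. *JMLR* 19.
- Song, L., Vempala, S., Wilmes, J. and Xie, B. (2017). On the complexity of learning neural networks. arXiv:1707.04615.
- Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM.
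- Tsiolis, K. C., Mousavi-Hosseini, A. and Erdogdu, M. A. (2025). From information to generative exponent: learning rate induces phase transitions in SGD. arXiv:2510.21020.
- Turán, P. (1984). *On a New Method of Analysis and Its Applications*. Wiley.
- Yang, C. N. and Lee, T. D. (1952). Statistical theory of equations of state and phase transitions. I. *Physical Review* 87.
- Zhang, C. (2026). Resolution limit of contrastive learning on thermal hardware. arXiv:2612.42037.

## Appendix A. Classical Inequalities and the Divergence Bound

**Bernstein's coefficient bound** (Trefethen, 2013, Theorem 8.1). If $G$ is holomorphic on $\mathcal E_g$ and $|G|\le K$, then $G=\sum_kG_kP_k$ on $[-1,1]$, with $|G_k|\le2Ke^{-gk}$. Taking inner products with unit vectors extends this to Hilbert-space values.

**Gaussian hypercontractivity** (Nelson, 1973). Let $\mathcal Nf(u)=\mathbb Ef(u/\sqrt3+\sqrt{2/3}\,\xi)$, where $\xi$ is standard Gaussian. In every dimension, $\|\mathcal Nf\|_4\le\|f\|_2$, with norms taken under the standard Gaussian measure.

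*Proof of Lemma 4.2.* Put $e_v(u)=\exp(\langle v,u\rangle-\|v\|^2/2)$. Gaussian integration gives $\langle e_v,e_{v'}\rangle=e^{\langle v,v'\rangle}$ and $\mathcal Ne_{\sqrt3v}=e_v$. In particular, $\langle e_{\sqrt3v},e_{\sqrt3v'}\rangle=\langle\Psi(v),\Psi(v')\rangle$.

The two laws have densities $f=\mathbb Ee_V$ and $f'=\mathbb Ee_{V'}$ with respect to the Gaussian measure. Hypercontractivity gives

$$
\|f-f'\|_4\le\|\mathbb Ee_{\sqrt3V}-\mathbb Ee_{\sqrt3V'}\|_2=\|\mathbb E\Psi(V)-\mathbb E\Psi(V')\| .
$$

By Jensen's inequality, $f'(u)\ge\exp(\langle\mathbb EV',u\rangle-1/2)$. Hence $\|1/f'\|_2\le e^{3/2}<5$. Bounding the divergence by the $\chi^2$ divergence and applying Cauchy–Schwarz,

$$
\mathrm{KL}\le\bigl\|(f-f')^2/f'\bigr\|_1\le\|f-f'\|_4^2\,\|1/f'\|_2 .
$$

The lemma follows. ∎

## Appendix B. Arithmetic of the Exponent

*Proof of Lemma 2.5.* The function $L(g)$ is a finite-valued minimum of increasing affine functions. It is therefore increasing, concave and continuous on $(0,\infty)$. It is unbounded because $L(g)\ge g$.

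For part 1, put $N=4+(d/g)^{1/3}$. Dirichlet's approximation theorem gives an integer $1\le k\le N$ with $\delta:=\operatorname{dist}(k\omega,\pi\mathbb Z)\le\pi/N\le\pi/4$. In this range $-\log\cos\delta\le\delta^2$, so

$$
L(g)\le gN+\pi^2d/N^2\le4g+(1+\pi^2)(dg^2)^{1/3}.
$$

For part 2, condition (2) gives $-\log|\cos k\omega|\ge\frac12\sin^2k\omega\ge c_0^2/(2k^2)$. By the inequality of arithmetic and geometric means,

$$
\frac{gk}2+\frac{gk}2+\frac{c_0^2d}{2k^2}\ge\frac32\,(c_0^2dg^2)^{1/3}.
$$

For part 3, consider the lattice $\Gamma=\{(k,k\omega-\pi j):k,j\in\mathbb Z\}$. Define $\Phi(t,\delta)=g|t|-d\log\cos\delta$ for $|\delta|<\pi/2$, and $\Phi=+\infty$ otherwise. This function is convex and even, and it vanishes at the origin. It is at least $L(g)>0$ at every other point of $\Gamma$.

Suppose that distinct points $u,v\in\Gamma$ with $\Phi\le4L(g)$ were congruent modulo $9\Gamma$. Then $(u-v)/9$ would be a nonzero lattice point, and convexity would give

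$$
\Phi\Bigl(\frac{u-v}9\Bigr)\le\frac{\Phi(u)+\Phi(-v)+7\Phi(0)}9\le\frac89L(g),
$$

a contradiction. So at most $81$ lattice points have $\Phi\le4L(g)$. One is the origin, and each positive integer counted in part 3 contributes two more. There are therefore at most $40$ such integers. ∎
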